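# Hermitian block structures with banded Toeplitz blocks and their canonical distributions: the exact order of the worst-case remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furci, Adriani and Serra-Capizzano identified the canonical symbol of matrices of order $n$ made of $\nu\times\nu$ rectangular Toeplitz blocks, for fixed $\nu$ and with an error $o(n)$. We determine how far this error can be reduced when the matrix is Hermitian, the generating functions are trigonometric polynomials of degree at most $r$, and all block sizes are at least $r$. For every such vector of $\nu\ge2$ block sizes, the largest error in the eigenvalue count over all these generating functions equals an explicit combinatorial quantity, up to a factor $130$. Over all partitions of $n$ it is of order $\min\{r\nu^2,\sqrt{r\nu n}\}$, against $r\nu$ for equal blocks. In the same setting we prove a counting inequality with optimal additive constant $r\nu(\nu-1)/2$, and we find how fast the number of blocks may grow.

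## 1. Introduction

Matrices with Toeplitz blocks of different sizes occur in signal restoration with missing data and in the discretization of coupled differential equations; see [7, 8] and the references therein. For equal sizes, a permutation turns such a matrix into a block Toeplitz matrix, whose distribution is classical [6, 11]. For unequal sizes with rational limiting ratios, the distribution was found by Furci, Adriani and Serra-Capizzano [8], following the case of two blocks in [5]. Irrational ratios are treated in [1, 2], preconditioning in [4], and a non-Hermitian class with equal blocks in [3].

These works keep the number $\nu$ of block rows fixed. The proof in [8] uses two operations: it cuts the blocks into pieces by discarding Hankel corners, and it alters the block sizes by the extradimensional approach. Each operation costs $o(n)$. For one scalar Hermitian banded Toeplitz matrix much more is known: Zizler, Zuidwijk, Taylor and Arimoto [13] bounded the error in the eigenvalue count by a constant times the bandwidth. This suggests an error $O(r\nu)$ for $\nu$ block rows of bandwidth $r$. We are not aware of earlier sharp estimates for unequal blocks.

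In this work we show that the suggested bound is false, and we find the correct one. We consider Hermitian structures with generating functions of degree at most $r$ and block sizes $\mathbf n=(n_1,\dots,n_\nu)$, all at least $r$. We introduce a number $\kappa_r(\mathbf n)$, the least total cost of the two operations above, and we prove the following.

- For every such $\mathbf n$ with $\nu\ge 2$, the largest error over all generating functions lies between $\kappa_r(\mathbf n)/130$ and $\kappa_r(\mathbf n)$ (Theorem 3.6). Hence the two operations, optimally combined, cannot be improved by more than an absolute factor for any choice of sizes.
- The largest error over all sizes and generating functions lies between $r\nu(\nu-1)/2$ and $r\nu(\nu+1)/2$. The first number is the exact constant in a one-sided counting inequality (Theorem 4.1).
- For given order $n$, the largest error is of order $\min\{r\nu^2,\sqrt{r\nu n}\}$. The canonical distribution holds for all such generating functions if and only if $r\nu=o(n)$ (Corollaries 5.2 and 5.3).

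These are worst-case statements: the generating functions in the lower bounds may depend on the sizes.

Section 2 fixes the notation and the counting tools. Section 3 treats prescribed block sizes, and Section 4 the optimal constant. Section 5 evaluates the bounds on several groups of examples, and Section 6 lists some open problems.

## 2. Problem setting and counting tools

Let $\mathcal P_r$ be the set of Hermitian-valued functions $F=(f_{i,j})_{i,j=1}^\nu$ whose entries are scalar trigonometric polynomials of degree at most $r$. Matrix-valued entries and singular values are discussed in Remark 3.7. For a vector $\mathbf n$ of nonnegative integers with sum $n$, put
$$
A_{\mathbf n}(F)=\big[T_{n_i,n_j}(f_{i,j})\big]_{i,j=1}^{\nu}.
$$
Its rows and columns are indexed by the *cells* $(i,k)$, where $i$ is the block index and $k\in\{1,\dots,n_i\}$ is the *position*. The entry in row $(i,k)$ and column $(j,l)$ is the Fourier coefficient $\hat f_{i,j}(k-l)$. We write $\iota$ for the imaginary unit.

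The *local symbol* $F_k$ is the principal submatrix of $F$ on $\{i:n_i\ge k\}$. The symbol that [8] associates with the ratios $n_i/n$ coincides with $\bigoplus_{k\ge1}F_k$, up to a permutation and a common multiplicity of the summands. The eigenvalue result of [8] can therefore be written as
$$
\frac1n\Big(\operatorname{tr}\phi(A_{\mathbf n}(F))-\sum_{k\ge1}\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\phi(F_k(\theta))\,d\theta\Big)\longrightarrow0
\qquad\text{for all }\phi\in C_c(\mathbb R). \tag{2.1}
$$
It is proved there for fixed $\nu$, fixed Hermitian-valued $F\in L^1$, and ratios $n_i/n$ tending to positive rational numbers.

**Definition 2.1.** For a Hermitian matrix $X$, let $N(X,\lambda)$ be the number of its eigenvalues strictly smaller than $\lambda$, and let $N(X)=N(X,0)$. For a Hermitian-valued function $G$, let $\overline N(G,\lambda)$ be the mean of $N(G(\theta),\lambda)$ over $[-\pi,\pi]$. The *predicted count* and the *remainder* are
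$$
W_{\mathbf n}(F,\lambda)=\sum_{k\ge1}\overline N(F_k,\lambda),\qquad
R_{\mathbf n}(F)=\sup_{\lambda\in\mathbb R}\big|N(A_{\mathbf n}(F),\lambda)-W_{\mathbf n}(F,\lambda)\big|.
$$
The *excess* is
$$
E_{\mathbf n}(F)=N(A_{\mathbf n}(F))-\sum_{k\ge1}\max_\theta N(F_k(\theta)).
$$

Clearly $E_{\mathbf n}(F)\le R_{\mathbf n}(F)$. A positive excess means that the matrix has more negative eigenvalues than $\bigoplus_kF_k(\theta_k)$, whatever the sampling nodes $\theta_k$ are.

Reordering the blocks is a permutation similarity, so we may sort the sizes. Our main results use the assumption
$$
\nu\ge2,\qquad n_1\ge n_2\ge\dots\ge n_\nu\ge r\ge1. \tag{H}
$$

**Definition 2.2.** Under (H), let
$$
\kappa_r(\mathbf n)=\min_{\mathbf m}\Big(\sum_{i=1}^\nu|n_i-m_i|+r\sum_{i:\;m_i>m_{i+1}}i\Big),
$$
where the minimum is taken over integers $m_1\ge\dots\ge m_\nu\ge m_{\nu+1}=0$.

The first sum is the cost of changing the sizes. The second is the cost of cutting the new structure wherever its local symbol changes.

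We use three standard facts about Hermitian matrices.

- **Interlacing.** Deleting $d$ rows and the same $d$ columns lowers $N(X,\lambda)$ by an amount between $0$ and $d$. In particular, $N(X)\le d$ if what remains is a zero matrix.
- **Inertia additivity** [9]. If $D$ is an invertible principal submatrix of $X$, with Schur complement $X/D$, then $N(X)=N(D)+N(X/D)$.
- **Monotonicity.** If $X\le Y$, then $N(X)\ge N(Y)$.

The first lemma is a quantitative form of the extradimensional approach of [5, 8].

**Lemma 2.3.** *If $\mathbf n$ is replaced by another vector $\mathbf m$ of nonnegative integers, then $N(A_{\mathbf n}(F),\lambda)-W_{\mathbf n}(F,\lambda)$ changes by at most $\sum_i|n_i-m_i|$.*

*Proof.* Increase one size by one. The matrix gains one row and column, and so does exactly one local symbol. By interlacing, both counts increase by an amount in $[0,1]$, so their difference changes by at most $1$. Repeating this step, or its inverse, proves the claim. ∎

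The second lemma is the usual comparison with circulants, averaged over the Floquet parameter.

**Lemma 2.4.** *Let $G$ be an $h\times h$ Hermitian-valued trigonometric polynomial of degree at most $r$. For every integer $L\ge1$,*
$$
L\,\overline N(G,\lambda)-rh\le N(T_{L-r}(G),\lambda)\le L\,\overline N(G,\lambda),
$$
*where $T_{L-r}(G)$ is the empty matrix if $L\le r$.*

*Proof.* The case $L\le r$ follows from $0\le\overline N\le h$. For $L>r$ and $\varphi\in[0,2\pi]$, set $\theta_j=(\varphi+2\pi j)/L$ and
$$
C_\varphi=\Big[\frac1L\sum_{j=0}^{L-1}G(\theta_j)\,\mathrm e^{-\iota(k-l)\theta_j}\Big]_{k,l=1}^L .
$$
This matrix is unitarily similar to $\bigoplus_jG(\theta_j)$. Hence the mean of $N(C_\varphi,\lambda)$ over $\varphi$ is $L\overline N(G,\lambda)$.

Only Fourier coefficients with index congruent to $k-l$ modulo $L$ contribute to the block $(k,l)$. For $|k-l|<L-r$, this block is therefore $\hat G(k-l)$. Thus $T_{L-r}(G)$ is obtained from $C_\varphi$ by deleting $rh$ rows and columns. Apply interlacing and average over $\varphi$. ∎

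## 3. The remainder for prescribed block sizes

We begin with the upper bounds. We write $\mathbf n+r$ for $(n_1+r,\dots,n_\nu+r)$.

**Proposition 3.1.** *Assume (H) and let $F\in\mathcal P_r$. Then $R_{\mathbf n}(F)\le\kappa_r(\mathbf n)$. Moreover, for every real $\lambda$,*
$$
N(A_{\mathbf n}(F),\lambda)\le W_{\mathbf n+r}(F,\lambda)+\frac{r\nu(\nu-1)}2. \tag{3.1}
$$

*Proof.* Take $\mathbf m$ as in Definition 2.2. For each $h$ with $L_h:=m_h-m_{h+1}>0$, call the set of cells of $A_{\mathbf m}(F)$ with $m_{h+1}<k\le m_h$ a *slab*. On this slab the local symbol is the leading $h\times h$ submatrix $G_h$ of $F$. Let $\sigma$ be the sum of these values of $h$.

Delete the cells in the first $r$ positions of every slab, or the whole slab if it is shorter. At most $r\sigma$ cells are deleted. Surviving cells in different slabs are more than $r$ positions apart, so the remaining matrix is permutation similar to $B=\bigoplus_hT_{L_h-r}(G_h)$. Lemma 2.4 and interlacing give
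$$
-r\sigma\le N(B,\lambda)-W_{\mathbf m}(F,\lambda)\le0,\qquad
0\le N(A_{\mathbf m}(F),\lambda)-N(B,\lambda)\le r\sigma .
$$
Hence $R_{\mathbf m}(F)\le r\sigma$, and Lemma 2.3 yields the first assertion.

For (3.1), take $\mathbf m=\mathbf n$ and leave intact the slab $h=\nu$, which contains the position $1$. The slabs are still decoupled, and at most $r(1+\dots+(\nu-1))$ cells are deleted. By Lemma 2.4, the intact slab contributes at most $(n_\nu+r)\overline N(F,\lambda)$. Since $W_{\mathbf n+r}=W_{\mathbf n}+r\overline N(F,\cdot)$, we obtain (3.1). ∎

For equal sizes the remainder is thus at most $r\nu$. The following example shows that unequal sizes behave differently. Its null vectors are analogous to the zero modes at domain walls in [10].

**Example 3.2.** Let $\nu$ be even. Take $f_{i,i+1}=\mathrm e^{-\iota r\theta}=\overline{f_{i+1,i}}$ and all other entries zero. Take the unsorted sizes
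$$
n_i=n_0+r\nu\min\{i,\nu+1-i\},\qquad n_0\ge0 .
$$
Each local symbol is unitarily similar to the adjacency matrix of a path with an even number $h\le\nu$ of vertices. Its eigenvalues $2\cos(\pi l/(h+1))$, $l=1,\dots,h$, have modulus at least $2/(\nu+1)$.

The matrix $A_{\mathbf n}(F)$ has entries $0$ and $1$, and it couples only cells with the same value of $c=k-ri$. Fix $j\le\nu/2$, put $j'=\nu+1-j$, and consider the $r(j'-j)$ integers $c$ with $n_j-rj'<c\le n_j-rj$. For these, $|c+ri-n_j|<r\nu$ for all $i$. Consequently the cell $(i,c+ri)$ exists exactly when $j\le i<j'$. These cells form a path with an odd number of vertices, whose adjacency matrix is singular. Therefore
$$
\dim\ker A_{\mathbf n}(F)\ge r\sum_{j=1}^{\nu/2}(\nu+1-2j)=\frac{r\nu^2}4,
$$
although $0$ lies in a spectral gap of the symbol. As $n_0\to\infty$, the sizes are $n/\nu+O(1)$. With exactly equal sizes, Proposition 3.1 would allow a kernel of dimension at most $2r\nu$.

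Arbitrary sizes require a more flexible construction. We first record the part of the remainder that is always present.

**Lemma 3.3.** *Under (H), some $F\in\mathcal P_r$ with Fourier coefficients in $\{0,-1,2\}$ has $E_{\mathbf n}(F)=r\lfloor\nu/2\rfloor\ge r\nu/3$.*

*Proof.* On each pair of indices $2j-1,2j$, take the symbol
$$
\begin{bmatrix}-1&2\mathrm e^{-\iota r\theta}\\ 2\mathrm e^{\iota r\theta}&-1\end{bmatrix},
$$
and set all other entries to zero. The pair contributes exactly one negative eigenvalue to $F_k(\theta)$ for each $k\le n_{2j-1}$.

In the matrix, $(2j,k)$ is coupled with $(2j-1,k-r)$ for $r<k\le n_{2j}$. This gives $n_{2j}-r$ summands with eigenvalues $-3$ and $1$. The other $n_{2j-1}-n_{2j}+2r$ cells are isolated and have eigenvalue $-1$. The pair thus produces $n_{2j-1}+r$ negative eigenvalues. ∎

The next lemma, a statement of Sturm oscillation type, is the source of the additional eigenvalues.

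**Lemma 3.4.** *Let $H$ be the symmetric matrix, with zero diagonal, of a weighted path $a^1,b^1,\dots,a^p,b^p$. The edges $a^lb^l$ have weight $1$ and the edges $b^la^{l+1}$ have weight $-1$. Let $V\ge0$ be diagonal. Suppose that $V\ge4$ at vertices $\alpha_1,\beta_1,\dots,\alpha_q,\beta_q$, $q\ge0$, which occur in this order, with each $\alpha_u$ of type $a$ and each $\beta_u$ of type $b$. Then $N(H-V)\ge p+q$.*

*Proof.* Let $Z_p$ be the upper shift matrix of order $p$, and put $B=I-Z_p$. Listing the vertices of type $a$ first, we have
$$
H=\begin{bmatrix}0&B^T\\B&0\end{bmatrix},\qquad
H^{-1}=\begin{bmatrix}0&B^{-1}\\B^{-T}&0\end{bmatrix},\qquad N(H)=p .
$$
The entry $(l,l')$ of $B^{-1}$ is $1$ if $l\le l'$ and $0$ otherwise.

Let the columns of $P$ be the coordinate vectors of $\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_q$. Since $\alpha_u$ precedes $\beta_v$ exactly when $u\le v$,
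$$
P^TH^{-1}P=\begin{bmatrix}0&G\\G^T&0\end{bmatrix},\qquad G=(I-Z_q)^{-1}.
$$
All singular values of $G$ are at least $1/2$. Applying inertia additivity to the two diagonal blocks of $\begin{bmatrix}H&P\\P^T&I/4\end{bmatrix}$, we find
$$
N(H-4PP^T)=N(H)+N(I/4-P^TH^{-1}P)=p+q .
$$
The result follows from $V\ge4PP^T$ and monotonicity. ∎

Given a set $J$ of block indices, pair its first element with its last, its second with its second last, and so on. Define
$$
D(J)=\sum_{\text{pairs }i<i'}(n_i-n_{i'}).
$$
Since the sizes are sorted, $D(J)=\sum_{i\in J}|n_i-n_*|$, where $n_*$ is a middle one of these sizes. We call $n_*$ a median of $J$.

**Proposition 3.5.** *Assume (H) and let $w,q\ge1$. Consider block indices and sets of block indices such that*
$$
a_1<b_1<\dots<a_w<b_w<J_1<J_2<\dots<J_{2q},
$$
*where inequalities involving sets hold elementwise. Suppose that $|J_t|\le4w$ and $D(J_t)\ge3rw$ for every $t$. Then some $F\in\mathcal P_r$, supported on these indices and with Fourier coefficients in $\{0,\pm1,2\}$, satisfies $E_{\mathbf n}(F)\ge rwq$.*

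*Proof.* The indices $a_j,b_j$ will form a ring. Each set $J_t$ will lower the diagonal on one of the two types of ring indices, over a range of positions. A local symbol sees only one type lowered, whereas the matrix sees the two types alternate.

*Step 1: the ring.* With $a_{w+1}=a_1$, put
$$
f_{b_j,a_j}=1,\qquad f_{b_j,a_{j+1}}=-\mathrm e^{-\iota r\theta},
$$
together with the conjugate transposed entries. For $w=1$ the two terms are added. In the matrix, $(b_j,k)$ is joined to $(a_j,k)$ with weight $1$ and to $(a_{j+1},k+r)$ with weight $-1$, whenever these cells exist.

Give $(a_j,k)$ and $(b_j,k)$ the *label* $k-rj$ modulo $rw$. Labels are constant along edges. For each of the $rw$ labels, the ring cells with that label and with $k\le n_{b_w}$ form one path, ordered by position.

*Step 2: the marks.* We attach each pair $i<i'$ of $J_t$ to a ring index $c$, of type $a$ if $t$ is even and of type $b$ if $t$ is odd, by setting
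$$
f_{i,i}=1,\qquad f_{i',i'}=-1,\qquad f_{i,c}=f_{c,i}=f_{i',c}=f_{c,i'}=2 .
$$
All remaining entries of $F$ are zero. We say that the pair *marks* the cells $(c,k)$ with $n_{i'}<k\le n_i$.

We choose the indices $c$ so that every $J_t$ marks a cell of every label. The labels marked by a pair form a run of $\ell=n_i-n_{i'}$ consecutive residues. Changing $c$ within its type translates the run by an arbitrary multiple of $r$.

Treat the pairs of $J_t$ in turn. Suppose that the residues $1,\dots,x$ are covered, with $x=0$ at the start. Let the next run begin at one of $x-r+2,\dots,x+1$. The covered range then extends at least to $x+\ell-r$. There are at most $2w$ pairs, so
$$
\sum_{\text{pairs}}(\ell-r)\ge D(J_t)-2rw\ge rw,
$$
and all labels are covered.

The positions marked by $J_t$ lie in $(\min_{i\in J_t}n_i,\ \max_{i\in J_t}n_i]$. These intervals are disjoint, lie in $(0,n_{b_w}]$, and move to the left as $t$ increases.

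*Step 3: elimination.* The cells of the paired indices span a diagonal principal submatrix of $A_{\mathbf n}(F)$ with entries $\pm1$. It has $\Sigma=\sum_{\text{pairs}}n_{i'}$ negative entries. Apart from zero rows and columns, its Schur complement is $H-V$. Here $H$ is the matrix of the ring, and the diagonal entry $V(c,k)$ is four times the number of pairs marking $(c,k)$.

The same elimination in $F_k(\theta)$ leaves the ring part of $F_k(\theta)$ minus $\operatorname{diag}_cV(c,k)$. Call this matrix $Y_k(\theta)$. The negative pivots, summed over $k$, again number $\Sigma$.

*Step 4: the local symbols.* If no cell of type $a$ is marked at position $k$, deleting the indices of type $b$ from $Y_k(\theta)$ leaves a zero matrix. Hence
$$
N(Y_k(\theta))\le\#\{j:n_{b_j}\ge k\}.
$$
Otherwise no cell of type $b$ is marked at position $k$, and the whole ring is present there. Deleting the $w$ indices of type $a$ gives the same bound. Therefore
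$$
\sum_k\max_\theta N(F_k(\theta))\le\Sigma+\sum_jn_{b_j}.
$$

*Step 5: the matrix.* Delete from $H-V$ the cells $(a_j,k)$ with $k>n_{b_j}$. This does not increase $N$. The remaining ring cells form disjoint paths as in Lemma 3.4, with $\sum_jn_{b_j}$ vertices of type $b$ in total.

For each label, one of these paths meets marks of $J_{2q},J_{2q-1},\dots,J_1$ in this order. Their types are $a,b,\dots,a,b$. Applying Lemma 3.4 to every path, with no selected marks on the other paths, gives
$$
N(A_{\mathbf n}(F))\ge\Sigma+\sum_jn_{b_j}+rwq .
$$
Together with Step 4, this proves the claim. ∎

We can now prove the main result.

**Theorem 3.6.** *For every $r$ and $\mathbf n$ satisfying (H),*
$$
\frac{\kappa_r(\mathbf n)}{130}\le\sup_{F\in\mathcal P_r}E_{\mathbf n}(F)\le\sup_{F\in\mathcal P_r}R_{\mathbf n}(F)\le\kappa_r(\mathbf n).
$$
*The lower bound holds for a function $F$ such that $A_{\mathbf n}(F)$ is real symmetric with entries in $\{0,\pm1,2\}$.*

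*Proof.* By Proposition 3.1, only the lower bound remains. One greedy grouping of the indices will provide both the generating functions and a competitor $\mathbf m$ in Definition 2.2.

Let $\mathcal C_p=\{i\le\nu:2^p<i\le2^{p+1}\}$. For each $p\ge2$ with $2^p<\nu$, put $w_p=2^{p-2}$. Sums over $p$ refer to these values. We have
$$
|\mathcal C_{p-1}|=2w_p,\qquad|\mathcal C_p|\le4w_p,\qquad\max\mathcal C_p\le8w_p,\qquad\sum_pw_p<\nu/2 .
$$
Scan $\mathcal C_p$ in increasing order, and close the current group $J$ as soon as $D(J)\ge3rw_p$. This produces $g_p$ closed groups and a possibly empty final group. The final group has $D<3rw_p$, and so does each closed group without its last index. Put $q_p=\lfloor g_p/2\rfloor$.

If $q_p\ge1$, apply Proposition 3.5 with the ring $\mathcal C_{p-1}$ and with $2q_p$ closed groups of $\mathcal C_p$. The excess is at least $rw_pq_p$. For values of $p$ of the same parity, the sets $\mathcal C_{p-1}\cup\mathcal C_p$ are disjoint. We may thus take the direct sum of the corresponding functions, and its excess is at least the sum of their excesses.

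Let $E^*$ be the largest excess among the two direct sums and the function of Lemma 3.3. Then
$$
\sum_prw_pq_p\le2E^*,\qquad r\nu\le3E^*. \tag{3.2}
$$

Next, separate the last index from each closed group. This divides $\mathcal C_p$ into at most $2g_p+1$ intervals. Regard each index $i\le4$ as a further interval. On every interval, let $m_i$ equal a median of that interval. The vector $\mathbf m$ is nonincreasing, and it can drop only at the end of an interval.

The indices $i\le4$ contribute at most $\frac52r\nu$ to the cost of $\mathbf m$. The class $\mathcal C_p$ contributes at most
$$
3rw_p(g_p+1)+8rw_p(2g_p+1)=rw_p(19g_p+11)\le rw_p(38q_p+30).
$$
By (3.2),
$$
\kappa_r(\mathbf n)\le\tfrac{35}2\,r\nu+38\sum_prw_pq_p\le\Big(\tfrac{105}2+76\Big)E^*\le130E^*. \qquad ∎
$$

**Remark 3.7 (singular values).** Assume (H), and let the $f_{i,j}$ be arbitrary $s\times t$ matrix-valued trigonometric polynomials of degree at most $r$. Define $R^\sigma_{\mathbf n}$ like $R_{\mathbf n}$, but counting singular values larger than $\lambda\ge0$. Then
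$$
\min\{s,t\}\,\frac{\kappa_r(\mathbf n)}{130}\le\sup_FR^\sigma_{\mathbf n}(F)\le(s+t)\,\kappa_r(\mathbf n).
$$
For the upper bound, apply Proposition 3.1 to $\begin{bmatrix}0&A\\A^*&0\end{bmatrix}$ at $-\lambda$. After a permutation, this is a scalar Hermitian structure in which every size is repeated $s+t$ times. Repeating the entries of $\mathbf m$ multiplies its cost by $s+t$.

For the lower bound, take $F$ from Theorem 3.6 and $c>\max_\theta\|F(\theta)\|$. The singular values of $cI-A_{\mathbf n}(F)$ above $c$ correspond to the negative eigenvalues of $A_{\mathbf n}(F)$, and likewise for the local symbols. Now replace each entry $f$ of $cI-F$ by $fI_{\min\{s,t\}}$, padded with zeros.

**Remark 3.8 (preconditioning).** Take $F$ from Theorem 3.6. Adding $\eta I$, with $\eta>0$ sufficiently small, does not decrease its excess. Given any nodes $\theta_k$, we may choose such an $\eta$ so that every $F_k(\theta_k)$ becomes invertible. Let $A$ be the resulting matrix. Let $P$ be unitarily similar to $\bigoplus_kF_k(\theta_k)$, as is a direct sum of block circulants sampling the local symbols.

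Then $N(A)-N(P)\ge\kappa_r(\mathbf n)/130$. Along $X_\tau=(1-\tau)P+\tau A$, the count $N(X_\tau)$ changes only where $X_\tau$ is singular, and by at most $\dim\ker X_\tau$. Also, $N(X_\tau)\ge N(A)$ for $\tau$ near $1$. For $0<\tau<1$, the kernel of $X_\tau$ is the eigenspace of $P^{-1}A$ for $-(1-\tau)/\tau$. Hence $P^{-1}A$ has at least $\kappa_r(\mathbf n)/130$ negative real eigenvalues. This is a lower bound on the number of outliers for indefinite problems, complementing the clustering results of [4].

## 4. The optimal constant

The additive constant in (3.1) cannot be lowered for any $\nu\ge2$ and $r\ge1$. It is needed even when the symbol predicts almost no negative eigenvalues.

**Theorem 4.1.** *For every $\nu\ge2$, $r\ge1$ and $\varepsilon>0$, there exist $\mathbf n$ satisfying (H) and $F\in\mathcal P_r$ such that*
$$
N(A_{\mathbf n}(F))\ge\frac{r\nu(\nu-1)}2,\qquad W_{\mathbf n+r}(F,0)<\varepsilon .
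$$
*Consequently, with the supremum taken over all $\mathbf n$ satisfying (H) and all $F\in\mathcal P_r$,*
$$
\frac{r\nu(\nu-1)}2\le\sup_{\mathbf n,F}R_{\mathbf n}(F)\le\frac{r\nu(\nu+1)}2 .
$$

*Proof.* The last assertion follows from the first, from $W_{\mathbf n}\le W_{\mathbf n+r}$, and from Proposition 3.1 with $\mathbf m=\mathbf n$. Replacing $F(\theta)$ by $F(r\theta)$ and $\mathbf n$ by $r\mathbf n$ produces $r$ copies of the matrix and multiplies the predicted count by $r$. We may therefore assume $r=1$. Below, $C$ denotes positive constants depending only on $\nu$.

*Step 1: the symbol.* Put $z=\mathrm e^{\iota\theta}$, $\omega_a=\mathrm e^{2\pi\iota a/\nu}$ and $p_j(z)=\prod_{a=1}^j(1-\omega_az)$. For $x\in\mathbb C^\nu$, with $x_{\nu+1}=0$, define
$$
\delta_j=(1-\omega_jz)x_j-x_{j+1}.
$$
For $1\le a\le j$, define linear forms in $x$ with constant coefficients by
$$
y_{a,a}=x_a,\qquad y_{j,a}=\rho\,x_j+(1-\rho)\,y_{j-1,a}\quad(j>a),\qquad\rho=\omega_j/\omega_a .
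$$
Let $d_{j,a}=(1-\omega_az)y_{j,a}-x_{j+1}$. The identity $\rho(1-\omega_az)+1-\rho=1-\omega_jz$ gives
$$
d_{a,a}=\delta_a,\qquad d_{j,a}=\delta_j+(1-\rho)\,d_{j-1,a}. \tag{4.1}
$$
For $j<\nu$, set
$$
s_j=\sum_{a=1}^j\big(|y_{j,a}|^2-|y_{j,a}-x_{j+1}|^2\big).
$$
This form plays the role of the supply rate of a lossless system in the sense of Willems [12]. We define $F\in\mathcal P_1$ by
$$
x^*F(\theta)x=\sum_{j=1}^\nu M_j|\delta_j|^2-\sum_{j=1}^{\nu-1}\mu_js_j,
$$
where $M_j\ge1$ and $\mu_1\ge\dots\ge\mu_{\nu-1}>0$ will be chosen in Step 3.

*Step 2: the predicted count.* Since $y_{j,a}-x_{j+1}=\omega_azy_{j,a}+d_{j,a}$, relation (4.1) implies
$$
|s_j|\le C\|x\|\sum_{i\le j}|\delta_i|.
$$
Let $x$ be a unit vector supported on the first $h$ coordinates. Then $s_j=0$ for $j\ge h$, and
$$
x^*F(\theta)x\ge\sum_{j\le h}M_j|\delta_j|^2-C\sum_{j<h}\mu_j|\delta_j|
\ge\frac12\sum_{j\le h}|\delta_j|^2-C\sum_{j<h}\frac{\mu_j^2}{M_j}.
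$$
On these coordinates, the map $x\mapsto(\delta_1,\dots,\delta_h)$ has norm at most $3$ and determinant $p_h(z)$. Since $|p_h(z)|\ge2^{-\nu}|1-z^\nu|$, we have $\sum_{j\le h}|\delta_j|^2\ge|1-z^\nu|^2/C$.

The leading $h\times h$ submatrix of $F$ is therefore positive semidefinite outside a set of $\theta$ of measure at most $C\sum_{j<h}\mu_j/\sqrt{M_j}$. For the sizes $\mathbf n+1$, it is the local symbol at no more than $n_h+1$ positions. Using $n_h\le n_{j+1}$ for $j<h$, we obtain a constant $C_0=C_0(\nu)$ such that
$$
W_{\mathbf n+1}(F,0)\le C_0\sum_{j=1}^{\nu-1}\frac{n_{j+1}\,\mu_j}{\sqrt{M_j}}. \tag{4.2}
$$

*Step 3: a negative subspace.* Identify $\mathbb C^n$ with the vectors $x(z)$ of polynomials satisfying $\deg x_i<n_i$. The quadratic form of $A_{\mathbf n}(F)$ is then the mean of $x(z)^*F(\theta)x(z)$ over $\theta$. For polynomial vectors of any degree, let $Q_j(x)$ be the mean of
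$$
\sum_{i=j}^\nu M_i|\delta_i|^2-\sum_{i=j}^{\nu-1}\mu_is_i .
$$
We choose the parameters by descending induction on $j$, together with spaces $X_j$ of polynomial vectors such that:

1. $\dim X_j=\sum_{i=j}^{\nu-1}i$, and $Q_j$ is negative definite on $X_j$;
2. every $x\in X_j$ satisfies $\delta_1=\dots=\delta_{j-1}=0$, and $\deg x_i<n_i$ for $i\ge j$.

Start with $n_\nu=\nu$, $M_\nu=1$ and $X_\nu=\{0\}$.

Suppose that $X_{j+1}$ has been constructed, and put $\ell=n_{j+1}\ge\nu$. For an integer $\tau\ge1$, let
$$
\gamma(z)=\frac1\tau\sum_{t=1}^\tau z^{t\nu\ell}.
$$
The polynomial $1-\gamma$ vanishes at all $\nu$th roots of unity, so it is divisible by $p_j$. For a polynomial $u$ with $\deg u<j$, define the polynomial vector $\xi(u)$ by
$$
\xi_i=\frac{(1-\gamma)\,u}{\prod_{a=i}^j(1-\omega_az)}\quad(i\le j),\qquad\xi_{j+1}=u,\qquad\xi_i=0\quad(i>j+1).
$$
For $x\in X_{j+1}$, the vector $x+\xi(u)$ has $\delta_1=\dots=\delta_{j-1}=0$ and $\delta_j=-\gamma u$. The mean of $|\gamma u|^2$ is $\|u\|^2/\tau$, where $\|\cdot\|$ is the Euclidean norm of the coefficients.

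We next compute the mean of $s_j$ at $x+\xi(u)$. Fix $a\le j$. Let $y$ be the value of $y_{j,a}$ at this vector, and let $v=x_{j+1}+u$, so that $\deg v<\ell$. By (4.1),
$$
(1-\omega_az)y-v=-\gamma u .
$$
The coefficients therefore satisfy $y[k]-v[k]=\omega_ay[k-1]$ for $0\le k<\ell$, with $y[-1]=0$. Telescoping gives
$$
\|y\|^2-\|y-v\|^2=|y[\ell-1]|^2=|v(\overline{\omega_a})|^2=|u(\overline{\omega_a})|^2,
$$
where the last equality holds because $x_{j+1}=p_jx_1$. Hence
$$
Q_j(x+\xi(u))=Q_{j+1}(x+\xi(u))-\mu_j\sum_{a=1}^j|u(\overline{\omega_a})|^2+\frac{M_j}\tau\|u\|^2. \tag{4.3}
$$

The first term on the right does not depend on $\tau$. Indeed, for $i>j$, the form $\delta_i$ involves only components with index larger than $j$. The mean of $s_i$ involves only coefficients of degree less than $\ell$, because component $i+1$ has degree less than $\ell$. Those coefficients of $\xi(u)$ do not depend on $\tau$, since $z^\ell$ divides $\gamma$.

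This first term is a Hermitian form in $(x,u)$ that is negative definite on $\{u=0\}$. The sum in (4.3) is positive definite in $u$, since $\deg u<j$. We may therefore make the following choices, in this order.

- Choose $\mu_j$, larger than the values already chosen, so that the first two terms of (4.3) together are negative definite in $(x,u)$.
- Choose $M_j\ge1$ so that $C_0n_{j+1}\mu_j/\sqrt{M_j}<\varepsilon/\nu$.
- Choose $\tau$ so that the whole of (4.3) is negative definite in $(x,u)$.
- Let $X_j$ consist of all the vectors $x+\xi(u)$, and choose $n_j>n_{j+1}$ larger than the degrees of their $j$th components.

Definiteness makes $(x,u)\mapsto x+\xi(u)$ injective, so the dimension increases by $j$. This completes the induction.

Finally, $A_{\mathbf n}(F)$ is negative definite on $X_1$, which has dimension $\nu(\nu-1)/2$. By (4.2), $W_{\mathbf n+1}(F,0)<\varepsilon$. ∎

## 5. Examples and a growing number of blocks

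By Theorem 3.6, the worst-case remainder is known, up to an absolute factor, once $\kappa_r$ is known. The following estimates suffice for our examples.

**Lemma 5.1.** *Under (H),*
$$
r\nu\le\kappa_r(\mathbf n)\le\min\Big\{\frac{r\nu(\nu+1)}2,\ 2\sqrt{r\nu n}\Big\}. \tag{5.1}
$$
*Let $J_1,\dots,J_K$ be nonempty sets of indices whose sizes are at least $\Delta>0$. If sizes from different sets differ by at least $\Delta$, then*
$$
\kappa_r(\mathbf n)\ge\sum_{l=1}^K\min\Big\{\frac{|J_l|\,\Delta}2,\ r\min J_l\Big\}. \tag{5.2}
$$

*Proof.* If $\mathbf m$ has $h$ positive entries, its cost is at least $rh+\sum_{i>h}n_i\ge r\nu$. The choice $\mathbf m=\mathbf n$ gives the first upper bound.

For the second, round each size down to a multiple of $L=\lceil\sqrt{rn/\nu}\,\rceil$. Every drop of $\mathbf m$ is at least $L$, and $\sum_ii(m_i-m_{i+1})=\sum_im_i\le n$. The cost is thus at most $\nu(L-1)+rn/L\le2\sqrt{r\nu n}$.

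For (5.2), fix $\mathbf m$ and $l$. If $|m_i-n_i|\ge\Delta/2$ throughout $J_l$, this set contributes at least $|J_l|\Delta/2$. Otherwise some $i\in J_l$ has $|m_i-n_i|<\Delta/2$. Then $m_i>0$, and the last index at which $\mathbf m$ takes this value contributes at least $ri$. Different sets $J_l$ give different values $m_i$, so no contribution is counted twice. ∎

**Group 1. A fixed number of blocks.** For equal sizes, $\kappa_r(\mathbf n)=r\nu$. Now fix $\nu$ and $r$, and let the ratios $n_i/n$ tend to distinct positive limits. For large $n$, every $\mathbf m$ of bounded cost has distinct positive entries, and so $\kappa_r(\mathbf n)=r\nu(\nu+1)/2$. A quadratic worst-case remainder thus occurs for every choice of distinct limiting ratios.

**Group 2. Consecutive sizes.** Let $r=1$ and $\mathbf n=(\nu,\nu-1,\dots,1)$. Divide the indices between $\nu/4$ and $\nu/2$ into runs of length $\Delta=\lfloor\sqrt\nu\rfloor$, and keep every second complete run. For large $\nu$, the number of kept runs is of order $\sqrt\nu$, and each contributes a term of order $\nu$ to (5.2). Together with (5.1), this shows that the worst-case remainder is of exact order $\nu^{3/2}$, that is, $n^{3/4}$.

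**Group 3. The worst partition of a given order.**

**Corollary 5.2.** *Let $\nu\ge2$, $r\ge1$ and $n\ge r\nu$. The supremum of $R_{\mathbf n}(F)$, over all $F\in\mathcal P_r$ and all $\mathbf n$ with sum $n$ satisfying (H), lies between two positive absolute multiples of*
$$
\min\{r\nu^2,\ \sqrt{r\nu n}\}.
$$

*Proof.* The upper bound follows from (5.1). For the lower bound, put
$$
K=\min\Big\{\nu,\Big\lfloor\sqrt{n/(r\nu)}\Big\rfloor\Big\},\qquad q=\lfloor\nu/K\rfloor .
$$
Then $r\nu K\ge\frac12\min\{r\nu^2,\sqrt{r\nu n}\}$.

For $l=1,\dots,K$, give the size $rK(K+1-l)$ to the indices in $J_l=\{(l-1)q+1,\dots,lq\}$. Give the size $r$ to the other indices. The sum is at most $r\nu K^2\le n$, and we add the difference to $n_1$.

If $K\ge2$, then (5.2) with $\Delta=rK$ gives
$$
\kappa_r(\mathbf n)\ge\sum_{l=1}^K\frac{rq(l-1)}2=\frac{rqK(K-1)}4\ge\frac{r\nu K}{16}.
$$
If $K=1$, the same final bound follows from (5.1). Theorem 3.6 completes the proof. ∎

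**Group 4. A number of blocks tending to infinity.** In the banded case, the assumptions of [8] on $\nu$ and on the limiting ratios can be replaced by a single sharp condition.

**Corollary 5.3.** *Let $\nu$, $r$ and $\mathbf n$ vary with $n\to\infty$, subject to (H). Relation (2.1) holds for every choice of $F\in\mathcal P_r$, possibly depending on $n$, if and only if $r\nu=o(n)$.*

*Proof.* For $\phi\in C_c^1(\mathbb R)$, integration by parts bounds the modulus of the expression in (2.1) by
$$
\frac{R_{\mathbf n}(F)}n\,\|\phi'\|_{L^1}\le2\sqrt{\frac{r\nu}n}\,\|\phi'\|_{L^1}.
$$
Uniform approximation of $\phi$ proves sufficiency.

For necessity, take the function of Lemma 3.3, and choose $\phi$ equal to $1$ at $-1$ and to $0$ at $-3,0,1$. The expression in (2.1) then equals $2r\lfloor\nu/2\rfloor/n$. ∎

Without a bound on the degree, no growth of $\nu$ is admissible, even for equal sizes and uniformly bounded, equicontinuous generating functions.

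**Proposition 5.4.** *Let $\nu_L\to\infty$ as $L\to\infty$, arbitrarily slowly. There is a continuous function $g$ such that (2.1) fails for a sequence of Hermitian structures with $\nu_L$ block sizes equal to $L$ and with $f_{i,j}=u_{i,j}\,g$, where the $u_{i,j}$ are real constants and $|u_{i,j}|\le\sqrt2$.*

*Proof.* Let $u_{i,j}=\cos(2\pi ij/\nu)+\sin(2\pi ij/\nu)$. The Hartley matrix $U=(u_{i,j})$ is symmetric and satisfies $U^2=\nu I$.

For $j\ge1$, choose a continuous $2\pi$-periodic function $0\le\psi_j\le1$ with mean $\alpha_j>0$, supported on at most a fraction $2^{-j-1}$ of the period. Choose increasing positive integers $L_j$ such that $\sqrt{\nu_L}\,2^{-j-1}\alpha_{j+1}\ge1$ for all $L>L_j$. Put
$$
g(\theta)=\sum_{j\ge1}2^{-j}\psi_j(L_j\theta).
$$
This function is continuous and nonnegative, and it vanishes on at least half of the period.

For $L_j<L\le L_{j+1}$, we have $T_L(\psi_{j+1}(L_{j+1}\,\cdot))=\alpha_{j+1}I$. Hence $T_L(g)\ge2^{-j-1}\alpha_{j+1}I$, and every eigenvalue of $A_{\mathbf n}(F)=U\otimes T_L(g)$ has modulus at least $1$. If $\phi\ge0$ is supported in $[-1,1]$ and $\phi(0)=1$, the expression in (2.1) is therefore at most $-1/2$ for all $L>L_1$. ∎

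## 6. Conclusions

For Hermitian structures with banded Toeplitz blocks whose sizes are at least the bandwidth, we have determined the worst-case remainder in the canonical distribution, for each vector of sizes and up to an absolute factor. Cutting the blocks and changing their sizes, as in [8], gives the optimal order when the two costs are balanced. The resulting error can exceed that of equal blocks by a factor of order $\nu$, and no choice of sampling grid removes it.

The following questions remain open.

- The factor $130$ has not been optimized, and Theorem 4.1 leaves an interval of length $r\nu$ for the supremum of the two-sided remainder.
- We have compared the two counts at the same threshold. For bounded $\|F\|_\infty$, one may allow the thresholds to differ by a fixed tolerance, as the outlier counts in [8] do, and ask for the quantity that replaces $\kappa_r(\mathbf n)$.
- For multilevel blocks the index sets of the local symbols need not be nested, so both Definition 2.2 and the grouping in Theorem 3.6 need a replacement.
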